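# Towards the Accuracy–Carbon Frontier of Edge AI: An Approximation Scheme for Offloading with Low-Rank Carbon Savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving inference tasks from the cloud to edge servers saves carbon and costs accuracy. An operator who buys emission rights on both future and spot markets may need any point of this trade-off, and computing such a point is NP-hard. We ask how closely the trade-off can be approximated without overloading a server. We show that if the matrix of carbon savings is nonnegative and has constant rank, then a deterministic polynomial-time algorithm obtains a $1-\varepsilon$ fraction of the optimal saving under any accuracy budget. All capacities and the budget are respected exactly. The model of Ma, Zhou, Zhang and Chen has rank one. As a special case, generalized assignment with bin-independent sizes has a polynomial-time approximation scheme for all nonnegative profit matrices of constant rank. The problem becomes APX-hard at rank three if savings may be negative, and at logarithmic rank if they may not.

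## I. Introduction

An edge server can run a compressed neural network on cleaner energy than the cloud, at some loss of accuracy. Ma et al. [1] study an operator who pays for the remaining emissions with carbon emission rights (CER). Some CER is bought ahead on a future market and spread evenly over the slots of a frame, and the rest is bought on a spot market. Their controller meets an NP-hard offloading problem in every slot and rounds its linear relaxation. The resulting guarantee has no parameter that brings it close to the optimum.

The two markets shape this problem. Carbon costs nothing extra up to the prepaid allowance and is charged at the spot price beyond it. The best decision therefore need not minimize any weighted sum of accuracy loss and emission. In fact, every Pareto-optimal decision is best for some allowance and spot price. This leads to our question: *how closely can the whole accuracy–carbon frontier be computed in polynomial time, and which feature of the carbon model decides the answer?*

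Known results leave this undecided. On one side, savings depend on both the task and the server, as in the APX-hard generalized assignment problem (GAP). On the other side, the polynomial-time approximation scheme (PTAS) for multiple knapsack needs profits that do not depend on the server [2]. The savings in [1] lie in between: they form a matrix of rank one, and each further term in a linear energy model raises the rank by at most one. Low rank does not reduce the instance to a few task types, because the entries may span arbitrarily many orders of magnitude.

Our contributions are as follows.

1. **An approximation scheme for every constant rank.** We give a deterministic PTAS for maximizing nonnegative low-rank savings under an accuracy budget (Theorem 1). The number of servers, the number of tasks per server and the spread of the data are unrestricted.
2. **Offloading against two markets.** One list of polynomially many decisions serves every allowance and every price, with no additional accuracy loss (Theorem 2).
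3. **Limits of the model.** There is no PTAS, unless P = NP, if savings may be negative, if the rank is logarithmic, or if accuracy loss may depend on the task (Theorem 3).

Sec. II reviews earlier work and Sec. III states the problem. Sec. IV builds the algorithm, Sec. V gives its guarantees, Sec. VI gives the hardness results, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Related work

Two recent papers give approximation schemes for related cost models. Chen et al. [3] obtain a fully polynomial scheme for preemptive carbon-aware scheduling on one edge server and a cloud. Li [4] schedules all jobs on identical machines with product-form costs, exceeding the deadline by a factor $1+\varepsilon$. When each machine also charges per job, which is the cost form of [1], that algorithm takes quasi-polynomial time. Neither result covers many servers with exact capacities.

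For general GAP, Fleischer et al. [5] obtained the ratio $1-1/e-\varepsilon$, and Feige and Vondrák [6] improved it slightly. Viswanathan [7] gives recent hardness bounds. Chekuri and Khanna [2] gave a PTAS for multiple knapsack and proved that small generalizations are APX-hard. They suggested that it may be the most general case of GAP that escapes such hardness. Later schemes improve the running time [8], add cardinality constraints [9], or allow norm budgets on machine loads [10]. These schemes keep profits independent of the bin. Low rank has been studied for processing times in makespan scheduling [11], but we know of no PTAS for GAP with low-rank profits and arbitrarily many bins.

We use linear grouping [12], shifting [13], rounding with alteration [14], and the usual construction of approximate Pareto sets [15]. Our pricing step is in the spirit of the greedy algorithm of [16] and the representative sets of [17]. Probabilistic counters go back to Morris [18], and randomization has been combined with dynamic programs for packing in other ways [19], [20]. All algorithmic lemmas needed here are proved below.

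## III. System model and problem formulation

### A. System Model

Fix one slot. There are $n$ tasks, $m$ edge servers, and a cloud indexed by $0$. Task $i$ has workload $F_i>0$ and edge server $j$ has capacity $W_j$. We take the cloud to be uncapacitated. At location $j$, task $i$ emits $e_{ij}\ge0$ and suffers accuracy loss $A_j\ge A_0\ge0$. All data are rational.

An *assignment* $S$ is a set of pairs $(i,j)$ with $j\ge1$ that uses each task at most once and respects all capacities. The remaining tasks run in the cloud.

**Table I. Summary of notations**

| Notation | Description |
|---|---|
| $p_{ij}=e_{i0}-e_{ij}$ | carbon *saving* of task $i$ on server $j$ |
| $\alpha_j=A_j-A_0$ | extra accuracy *loss* per task on server $j$ |
| $p(S)$, $a(S)$ | sums of $p_{ij}$ and of $\alpha_j$ over the pairs in $S$ |
| $S_j$ | pairs of $S$ on server $j$ |
| $e(S)=\sum_i e_{i0}-p(S)$ | total emission |

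**Assumption.** The matrix $(p_{ij})$ is nonnegative and has rank at most $r$.

This is the ordinary rank, so no nonnegative factorization is required. In [1], $e_{ij}=H_ic_j$, where $H_i$ is the input size and $c_j$ is the carbon emitted per bit. A server with $c_j>c_0$ is dominated by the cloud and can be deleted, so the assumption holds with $r=1$. More generally, it holds when emissions are linear in $r$ task features and no task emits more at the edge than in the cloud.

### B. Offloading and CER Purchasing

The frontier is described by the problem

$$\mathbf F(B):\qquad \mathrm{OPT}(B)=\max\{p(S): a(S)\le B\},\qquad B\ge0 .$$

Now consider a frame of $T$ slots with allowance $y\ge0$ per slot, future price $R_{lt}$ and spot prices $R_{rt}(\tau)$. Given the slot data, the drift-plus-penalty objective of [1] is, up to constants,

$$\sum_{\tau=1}^{T}\Big[V a(S^\tau)+Q\big(R_{lt}\,y+R_{rt}(\tau)\,(e(S^\tau)-y)^+\big)\Big],\tag{1}$$

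where $V\ge0$ is the control parameter and $Q\ge0$ is the budget backlog. Problems **P3** and **P4** of [1] are the case $T=1$, with $y$ free and fixed respectively.

## IV. Approximation algorithm

The algorithm places tasks and servers on a line so that only $O(\log n)$ groups of tasks matter at any point. It then sweeps the line, remembering a constant number of bits per group. Throughout, $1/\varepsilon\ge4$ is an integer and $O(\varepsilon)$ hides an absolute constant.

### A. Problem Transformation

Assume $\mathrm{OPT}(B)>0$. By repeatedly doubling the best saving of a single feasible pair, we guess $P$ with $\mathrm{OPT}(B)\le P\le2\,\mathrm{OPT}(B)$. An optimal assignment has at most $1/\varepsilon$ pairs of saving above $\varepsilon P$. We guess and fix these pairs, remove their tasks, and reduce the capacities and the budget.

Next we delete every server that has no capacity left or whose $\alpha_j$ exceeds the remaining budget. If that budget is zero, all remaining $\alpha_j$ vanish and we may reset it to one. After scaling, the correct guesses give a *normalized instance*:

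- $B=1$, every $\alpha_j\le1$, and $\mathrm{OPT}(1)\le1$.
- The rest of the optimum is an assignment $S^0$ with $a(S^0)\le1$ whose pairs satisfy $0<p_{ij}\le\varepsilon$.

It suffices to find an assignment with loss at most $1$ and saving at least $p(S^0)-O(\varepsilon)$. The first step gives each task a price $w_i$ that predicts its saving up to a constant factor.

**Lemma 1 (prices).** *There is an integer $C=C(\varepsilon)\ge2$ with the following property. For a normalized instance, one can list in polynomial time nonnegative tuples $(w,v,\mu)$ in which every $w_i$ is a power of two,*

$$w_i\ge 1/n,\qquad \sum_i w_i\le C,\qquad \sum_j v_jW_j\le80,\tag{2}$$

$$p_{ij}\le w_i+v_jF_i+\mu\alpha_j\quad\text{whenever }F_i\le W_j.\tag{3}$$

*For one listed tuple there is an assignment $S^1$ with $a(S^1)\le1-\varepsilon$, $p(S^1)\ge p(S^0)-O(\varepsilon)$, and*

$$\max\{\varepsilon w_i/C,\ \varepsilon\mu\alpha_j\}\le p_{ij}\le w_i\quad\text{for all }(i,j)\in S^1.\tag{4}$$

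The proof is in Appendix A. The tasks of price $w$ form *band* $w$. By (2), there are at most $1+\log_2(Cn)$ bands.

### B. Ordering Servers and Pooling Tasks

Put $G=C/\varepsilon^2$, $\Lambda=G^{1/\varepsilon}$ and $C_1=3\Lambda/\varepsilon^2$. For a shift $\theta\in\{0,\dots,1/\varepsilon-1\}$, let $\sigma_z=G^\theta\Lambda^z$ for $z\in\mathbb Z$.

Create a *copy* $t=(j,z)$ of server $j$ for every $z$ with $\sigma_zW_j\le1$ and $\sigma_{z+1}W_j\ge1/n$. Each server has $O(\log n)$ copies. Copy $(j,z)$ represents using $j$ at a saving per unit capacity roughly between $\sigma_z$ and $\sigma_{z+1}$. Place the copies on a line by decreasing $z$, and for equal $z$ by nondecreasing $W_j$.

The *reach* of copy $t$ in band $w$ is

$$\rho(t,w)=\min\{W_j,\ w/(\varepsilon\sigma_z)\}.$$

We say that $t$ *serves* band $w$ if $\sigma_{z+1}W_j\ge w/\varepsilon$ and every task $i$ of the band with $F_i\le\rho(t,w)$ has $p_{ij}\le C_1w$. A serving copy satisfies

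$$w/(\varepsilon\sigma_{z+1})\le\rho(t,w)\le w/(\varepsilon\sigma_z).$$

Hence, in every band, the reach of the serving copies is nondecreasing along the line. We can therefore insert the tasks of each band in nondecreasing order of workload so that

$$i<t\iff F_i\le\rho(t,w_i)\qquad\text{whenever }t\text{ serves band }w_i.\tag{5}$$

Here and below, $<$ between tasks and copies refers to position on the line.

**Lemma 2 (pools).** *Let the rows and columns of a matrix $M$ of rank at most $r$ occupy distinct points of a line. Suppose $|M_{it}|\le1$ whenever $i<t$, and fix $0<\eta\le1$. One can compute in polynomial time a family of* pools*, each consisting of a set $I$ of rows and an interval $J\supseteq I$, such that:*

1. *no point lies in more than $D$ of the intervals, for an integer $D=D(r,\eta)$;*
2. *for each row $i$ and column $t>i$, some pool has $i\in I$, $t\in J$, and $|M_{i't}-M_{it}|\le\eta$ for all $i'\in I$ with $i'\le i$.*

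The proof is in Appendix B. Apply the lemma in each band $w$, with the tasks as rows, the serving copies as columns, entries $p_{ij}/(C_1w)$, and $\eta=\varepsilon/(CC_1)$. By (5) and nonnegativity, the entries with $i<t$ lie in $[0,1]$. This is where the assumption is needed.

Let $q=DC/\varepsilon$. Cut each pool $I$, in line order, into *groups* of $\lceil |I|/q\rceil$ tasks, the last possibly smaller. Groups from different pools count as distinct. A group $g$ inherits the interval of its pool and the price $w_g$ of its band. Define

$$N_g=|g|,\qquad F_g=\max_{i\in g}F_i,\qquad \hat p_{gj}=\min\Big\{w_g,\ \min_{i\in g}p_{ij}\Big\}.$$

Every point lies in the intervals of at most $L=qD\lceil1+\log_2(Cn)\rceil$ groups. Every task lies in at most $D$ groups, so

$$\sum_g w_gN_g\le DC.\tag{6}$$

### C. Dynamic Programming with Rounded Counters

Exact usage counters for $L=\Theta(\log n)$ groups would need quasi-polynomially many states, and coarse deterministic counters accumulate error. We instead round each increment at random *after* the action has been chosen, so that the dynamic program cannot exploit the errors.

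A *staged problem* asks for one action from an explicit list at each of a sequence of stages. An action has a reward, a nonnegative integer cost, and a nonnegative integer usage of each resource. Every list contains an action of cost zero, and the total cost is limited to $b$. Resource $g$ has an integer supply $N_g\ge1$ and a penalty $w_g\ge0$, and it can be used only within an interval of stages. If $X_g$ is its total usage, the *value* of a solution is

$$\text{total reward}-\sum_g w_g(X_g-N_g)^+ .$$

**Lemma 3 (rounded counters).** *Suppose each stage lies in at most $L$ intervals. For any integer $k\ge1$, a deterministic algorithm finds a solution of cost at most $b$ whose value is within $\frac3k\sum_gw_gN_g$ of the optimum. Its running time is $(k+1)^{O(L)}$ times a polynomial in $b$ and the input length.*

The proof is in Appendix C. In our application, the resources are the groups, the stages are the tasks and copies in line order, and $b=m/\varepsilon$.

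**Task stages.** A task *joins* at most one group containing it, and uses one unit of every other group containing it. The reward and the cost are zero.

**Copy stages.** At $t=(j,z)$, put $\beta=\varepsilon\sigma_zW_j/L$. Consider the groups whose intervals contain $t$ and for which $\hat p_{gj}>0$. For each nonnegative integer vector $(k_g)$ on these groups with $\sum_g k_g\le\Lambda L/\varepsilon$, set $x_g=\lceil k_g\beta/\hat p_{gj}\rceil$. The request vector $x$ is an action if

$$\sum_g x_gF_g\le W_j,\qquad \varepsilon\sigma_zW_j\le\sum_g x_g\hat p_{gj}\le\frac{2\sigma_{z+1}W_j}{G}.\tag{7}$$

We call $\sum_g x_g\hat p_{gj}$ its *credit*. The action uses $x_g$ units of each group $g$, earns $1-\varepsilon$ times its credit, and costs $\lceil(m/\varepsilon)\alpha_j\sum_g x_g\rceil$. The empty action is also allowed.

> **Algorithm 1: Low-rank offloading**
>
> 1. Enumerate the guesses of Sec. IV-A, the tuples of Lemma 1, and the shifts $\theta$. Discard tuples that violate (2).
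> 2. For each choice, build the line, the groups and the staged problem. Solve it by Lemma 3 with $k=q$.
> 3. For each server, keep only its nonempty action with the largest $z$. Fill the kept requests, as far as possible, with tasks that joined the requested groups.
> 4. Add the fixed pairs, and return the best assignment found.

## V. Performance analysis

### A. Approximation Guarantee

**Lemma 4.** *(a) Step 3 turns any solution of the staged problem into an assignment whose loss is at most $1$ and whose saving is at least the solution's value.*

*(b) For a normalized instance, some tuple and some shift give a staged problem with optimum at least $p(S^0)-O(\varepsilon)$.*

The proof is in Appendix D.

**Theorem 1.** *For every fixed $r$ and $\varepsilon>0$, a deterministic polynomial-time algorithm computes, for any nonnegative savings matrix of rank at most $r$ and any $B\ge0$, an assignment $S$ with*

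$$a(S)\le B,\qquad p(S)\ge(1-\varepsilon)\,\mathrm{OPT}(B).$$

*Proof.* Every output is feasible by Lemma 4(a). By (6), the error in Lemma 3 is at most $3DC/q=3\varepsilon$. For the correct guesses, Lemma 4 therefore gives a saving of at least $\mathrm{OPT}(B)-O(\varepsilon)P$. Since $P\le2\,\mathrm{OPT}(B)$, rescaling $\varepsilon$ gives the stated ratio.

There are polynomially many guesses and stages. Each copy has at most $1+2^{L+\Lambda L/\varepsilon}$ actions. As $q$ and $\Lambda$ are constants and $L=O(\log n)$, both this number and $(q+1)^{O(L)}$ are polynomial in $n$. ∎

Taking all $\alpha_j=0$ gives a PTAS for GAP with bin-independent sizes and nonnegative profits of constant rank. Multiple knapsack is the case in which all columns of the matrix are equal.

### B. Guarantee in the Two Markets

**Theorem 2.** *Fix $r$ and $\varepsilon>0$.*

1. *For each slot, one can compute in polynomial time a list of assignments such that every assignment $S$ has a listed $S'$ with $a(S')\le a(S)$ and $p(S')\ge(1-\varepsilon)p(S)$.*
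2. *Objective (1), with $y$ fixed or free, can be minimized in polynomial time up to an additive error $\varepsilon Q\sum_\tau R_{rt}(\tau)\,p(S_*^\tau)$, where the $S_*^\tau$ are optimal.*
3. *If $y$ is free and $e_{i0}\le\gamma e_{ij}$ for all tasks, locations and slots, the same algorithm has ratio $1+\varepsilon\gamma$.*

The proof is in Appendix E. The list does not depend on $y$, $Q$, $V$ or the prices. Parts 2 and 3 take the slot data as input, so they cover **P3** and **P4** but do not address forecasting.

## VI. Limits of approximation

Multiple knapsack has no fully polynomial approximation scheme unless P = NP [2], so neither does $\mathbf F(B)$. The next theorem shows that none of the three structural hypotheses of Theorem 1 can be dropped.

**Theorem 3.** *Unless P = NP, there is no PTAS in any of the following cases:*

1. *savings have rank at most three but may be negative, and all losses are zero;*
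2. *savings are nonnegative of rank $O(\log n)$, and all losses are zero;*
3. *savings are positive and depend only on the task, but $\alpha_j$ is replaced by a nonnegative matrix $(\alpha_{ij})$ of rank two.*

The proof is in Appendix F. Thus a linear carbon model with a fixed number of features has a PTAS when the edge is never dirtier than the cloud. Without that condition, three features already give APX-hardness.

## VII. Conclusion

The accuracy–carbon frontier underlying spot and future CER purchasing can be approximated arbitrarily well with exact capacities. This holds for the model of [1] and for every nonnegative savings matrix of constant rank. The exponent of our running time grows very quickly with $r$ and $1/\varepsilon$, so the algorithm settles approximability and is not intended for deployment.

We leave open whether the exponent can be made independent of $\varepsilon$, and whether rank two with negative entries has a PTAS.

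## Appendix A: Proof of Lemma 1

**Step 1: dual prices.** Over the pairs with $F_i\le W_j$, consider the linear program

$$\max\sum p_{ij}x_{ij}\quad\text{subject to}\quad \sum_jx_{ij}\le1,\quad \sum_iF_ix_{ij}\le W_j,\quad \sum_{i,j}\alpha_jx_{ij}\le1,\quad x\ge0 .$$

We claim its value is at most $80$. Split the pairs into four classes according to whether $F_i>W_j/2$ and whether $\alpha_j>1/2$. Take the class contributing most to an optimal $x$, and sample its pairs independently with probabilities $x_{ij}/10$.

Keep a sampled pair $(i,j)$ if the *other* sampled pairs avoid task $i$, put load at most $W_j/2$ on $j$, and have total loss at most $1/2$. By Markov's inequality, these conditions fail with probability at most $(1+2+2)/10$. The kept pairs are feasible: in each capacity or budget constraint, a kept pair either is alone or uses at most half of the bound. Their expected saving is at least $1/80$ of the program's value. Since $\mathrm{OPT}(1)\le1$, the claim follows.

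An optimal dual solution gives $\nu,v,\mu\ge0$ with $p_{ij}\le\nu_i+v_jF_i+\mu\alpha_j$ whenever $F_i\le W_j$, and

$$\sum_i\nu_i+\sum_jv_jW_j+\mu\le80 .$$

**Step 2: restricting the pairs.** Sort the pairs with $F_i\le W_j$ and $0<p_{ij}\le\varepsilon$ by nondecreasing ratio $\alpha_j/p_{ij}$. For a prefix $E$, let $\Gamma(E)$ be the largest saving of an assignment $Z\subseteq E$ with $p(Z_j)\le2$ for all $j$, ignoring the budget. Let $E$ be the shortest prefix with $\Gamma(E)\ge3/\varepsilon$, or the whole list if there is none. One pair changes $\Gamma$ by at most $\varepsilon$, so $\Gamma(E)\le4/\varepsilon$. The algorithm tries every prefix, and we analyze this one.

We now move $S^0$ into $E$. If $E$ is not the whole list, take $Z$ attaining $\Gamma(E)$. Collecting its servers greedily gives $1/\varepsilon$ parts, disjoint in both servers and tasks, each with saving in $[1,3)$. A pair of $S^0$ shares a server or task with at most two parts. Hence some part meets pairs of $S^0$ of total saving at most $2\varepsilon$. Delete those pairs.

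Let $\lambda\le1$ be the saving of the remaining pairs outside $E$. Replace them by a subset of the chosen part with saving in $[\lambda-\varepsilon,\lambda]$. The new pairs have no larger ratios, so the loss does not increase.

In either case, now delete the pairs with $\alpha_j>p_{ij}/\varepsilon$, whose total saving is at most $\varepsilon$. Then delete pairs in order of decreasing ratio until at least a $2\varepsilon$ fraction of the saving is gone. At least the same fraction of the loss goes with it. The resulting assignment $S'\subseteq E$ satisfies

$$a(S')\le1-2\varepsilon,\qquad p(S^0)-7\varepsilon\le p(S')\le1,\qquad \alpha_j\le p_{ij}/\varepsilon\ \text{ on }S'.$$

**Step 3: a scale for each server.** Start with all $u_i=0$ and visit the servers in turn. At server $j$, let $\phi_j$ be the largest saving of a set of pairs $(i,j)\in E$ with $p_{ij}>2u_i$ that fits on $j$. A knapsack $1/2$-approximation, trimmed if necessary, gives such a set $K_j$ with

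$$\min\{\phi_j/2,1\}\le p(K_j)\le2 .$$

Set $u_i=p_{ij}$ for its tasks, and put $\pi_j=2p(K_j)$.

The last updates of the tasks form an assignment counted by $\Gamma(E)$, so $\sum_iu_i\le4/\varepsilon$. Each update more than doubles $u_i$, so $\sum_jp(K_j)\le2\sum_iu_i$. Therefore $\sum_j\pi_j\le16/\varepsilon$.

**Step 4: reserves.** Put $\delta_j=\varepsilon^2\pi_j/16$, so that $\sum_j\delta_j\le\varepsilon$, and put $\kappa=2^{13}\varepsilon^{-8}$. For each $j$ with $\pi_j>0$, and all positive multiples $\lambda\le\pi_j$ and $\chi\le\pi_j/\varepsilon$ of $\delta_j$, perform the following round $1/\varepsilon$ times.

> The candidates are the pairs $(i,j)$ with $\kappa u_i<p_{ij}\le\pi_j$. Round their savings down to multiples of $\varepsilon\lambda/n$. Among candidate sets with loss at most $\chi$ and rounded saving at least $(1-\varepsilon)\lambda$, find one of least workload. If one exists, record it as a *reserve* and set $u_i=p_{ij}$ for its tasks.

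A knapsack table indexed by cardinality and rounded saving performs a round in polynomial time. Removing any task from a reserve leaves true saving below $\lambda$, so a reserve saves at most $2\pi_j$. Each server has at most $256\varepsilon^{-6}$ rounds. All reserves together therefore save at most $\varepsilon\kappa$, and finally $\sum_iu_i\le4/\varepsilon+\varepsilon\kappa\le\kappa$.

Remove from each reserve the tasks that occur in a later reserve. Each removed occurrence saves less than $1/\kappa$ times the next occurrence of its task. The total removed is thus at most $\varepsilon$, and the reserves become task-disjoint.

**Step 5: exchange.** Let $U_j$ consist of the pairs of $S'_j$ with $p_{ij}>\kappa u_i$ for the final $u$. Since $u$ only increases, these pairs were available in Step 3. Hence

$$p(U_j)\le\min\{\phi_j,1\}\le\pi_j,\qquad a(U_j)\le\pi_j/\varepsilon .$$

They were also candidates in every round for $j$.

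For nonempty $U_j$, round $p(U_j)$ down to a multiple $\lambda_j$ of $\delta_j$, and round $a(U_j)$ up to a positive multiple $\chi_j$ of $\delta_j$. If $\lambda_j>0$, every round for $(j,\lambda_j,\chi_j)$ produced a reserve whose workload is at most that of $U_j$.

Let $R^s$ be the union, over these servers, of the reserves from the $s$-th such round. The $1/\varepsilon$ sets $R^s$ are task-disjoint. So for some $s$, the pairs of $S'$ that share a task with $R^s$ save at most $\varepsilon$. Delete those pairs and all the $U_j$, and add $R^s$. Capacities are respected, the loss rises by at most $\varepsilon$, and the saving falls by at most $4\varepsilon$. Every pair now satisfies $p_{ij}\le\kappa u_i$.

Let $w_i$ be the least power of two that is at least $\kappa u_i+\nu_i+1/n$, and put $C=2(\kappa^2+81)$. Then (2) and (3) hold. Deleting the pairs that violate the lower bound in (4) costs at most $\varepsilon+80\varepsilon$ and leaves the required $S^1$. ∎

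## Appendix B: Proof of Lemma 2

We induct on $r$. Always include the *global pool*, consisting of all rows and the whole line. This suffices when $r=0$.

Call a pair $(i,t)$ *large* if $i<t$ and $|M_{it}|>\eta/2$. Set $t_0=f_0=-\infty$. For $s=1,2,\dots$, let $t_s$ be the first column after $f_{s-1}$ that occurs in a large pair, stopping if there is none. Choose a large pair $(h_s,f_s)$ with $h_s<t_s$ and $f_s$ as late as possible. Then $f_s\ge t_s$.

Define *window* $s$ to be $(t_{s-1},f_s]$. Since $t_{s+1}>f_s$, each point lies in at most two windows. Every large pair $(i,t)$ has $t\in[t_s,f_s]$ for some $s$. By the maximality of $f_{s-1}$, it also has $i>t_{s-1}$, so it lies in window $s$.

Fix $s$ and write $h=h_s$, $f=f_s$. On the rows in the window and the columns in $[t_s,f]$, define

$$M'_{it}=M_{it}-\frac{M_{if}M_{ht}}{M_{hf}} .$$

This is one step of Gaussian elimination, so $M'$ has rank at most $r-1$. Because $i<f$ and $h<t$, we have $|M_{if}|\le1$ and $|M_{ht}|\le1$. Hence $|M'_{it}|\le3/\eta$ whenever $i<t$.

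Apply induction to $(\eta/3)M'$ with tolerance $\eta^2/6$, and clip the resulting intervals to the window. Divide $[-1,1]$ into $\lceil8/\eta^2\rceil$ cells of length at most $\eta^2/4$. Split each pool according to the cell containing $M_{if}$, discarding empty parts. Property 1 then holds with

$$D(r,\eta)=1+2\lceil8/\eta^2\rceil\,D(r-1,\eta^2/6).$$

For property 2, take $i<t$. If no row at or before $i$ forms a large pair with $t$, the global pool works. Otherwise that large pair lies in a window $s$ with $t\in[t_s,f_s]$, and $i$ lies in the same window. Take the pool that induction supplies for $(i,t)$, and its part containing $i$. For $i'\le i$ in that part,

$$|M_{i't}-M_{it}|\le|M'_{i't}-M'_{it}|+\frac2\eta\,|M_{i'f}-M_{if}|\le\frac\eta2+\frac\eta2 .$$

The recursion has depth $r$ and takes polynomial time. ∎

## Appendix C: Proof of Lemma 3

Measure the usage of $g$ in units of $N_g$, and put $\omega_g=w_gN_g$ and $\Omega=\sum_g\omega_g$. Since $(X-1)^+=X-\min\{X,1\}$, we can absorb the linear term into the rewards. The value becomes

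$$\text{adjusted reward}+\sum_g\omega_g\min\{X_g,1\}.$$

Consider the following random process. After an action is chosen, each of its usages $x$ is rounded independently and without bias to a neighboring multiple of $1/k^2$. The rounding error has variance at most $\min\{x,1\}/k^2$. Let $\hat X_g$ be the total rounded usage. The *noisy value* is the expression above with $\hat X_g$ in place of $X_g$.

Backward induction finds an adaptive policy of maximum expected noisy value among those that never exceed cost $b$. A state records the stage, the cost spent, and $\min\{\hat X_g,1\}$ for the resources whose intervals contain the stage. When an interval ends, its term is collected and its counter is forgotten. Each stage has at most $(b+1)(k^2+1)^L$ states, and each action has at most $2^L$ outcomes. All transition probabilities have denominators dividing $\prod_gN_g$, so the numbers have polynomial length.

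To compare the two values, consider the stages that begin with true usage of $g$ below $1$. Let $Z_g$ be the running sum of rounding errors over these stages, and let $Y_g$ be the running sum of $\min\{x,1\}$ over them. Then $Y_g\le2$. Under every policy,

$$\Psi_g=Z_g^2-Y_g/k^2$$

is a supermartingale starting at zero.

At the end, if $X_g<1$ then $\hat X_g=X_g+Z_g$. Otherwise $\hat X_g\ge1+Z_g$. In both cases,

$$\big|\min\{\hat X_g,1\}-\min\{X_g,1\}\big|\le|Z_g|\le\frac k2Z_g^2+\frac1{2k}\le\frac k2\Psi_g+\frac3{2k}.\tag{8}$$

Let $v^*$ be the true optimum. Playing a true optimal solution is a policy. Taking expectations in (8) shows that the best expected noisy value is at least $v^*-3\Omega/(2k)$.

Now follow the computed policy and track

$$\Phi=\mathbb E[\text{final noisy value}\mid\text{history}]-\frac k2\sum_g\omega_g\Psi_g .$$

This is a submartingale, and it can be evaluated from the table and the history. At each stage, deterministically select a rounding outcome that does not decrease $\Phi$. By (8), the final true value is at least the final $\Phi$ minus $3\Omega/(2k)$. It is therefore at least $v^*-3\Omega/k$. ∎

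## Appendix D: Proof of Lemma 4

**(a)** Suppose copies $(j,z)$ and $(j,z')$ with $z<z'$ both take nonempty actions. By (7), the first credit is at most $2/(\varepsilon G)\le\varepsilon$ times the second. Charge each discarded action to the next nonempty action of the same server. The kept credit is then at least $1-\varepsilon$ times the total credit, which is the total reward.

For each group $g$, the quantity $X_g-N_g$ equals the number of requests minus the number of tasks that joined $g$. At most $(X_g-N_g)^+$ kept requests therefore remain unfilled, and each has credit at most $w_g$. A task filling a request of server $j$ saves at least $\hat p_{gj}$ and has workload at most $F_g$. Thus the saving is at least the value, and (7) gives the capacity constraints. The cost limit gives loss at most $1$.

**(b)** Take the tuple and the assignment $S^1$ from Lemma 1.

*Choosing copies.* For each server used by $S^1$, fix $d_j=p(S^1_j)/W_j$. Then $\sum_jd_jW_j\le1$. Empty the servers with $d_j<\varepsilon v_j$, which costs at most $80\varepsilon$.

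For each $j$, exactly one shift puts $d_j$ outside $\bigcup_z[\sigma_z,\sigma_{z+1}/G)$. Choose a shift for which the affected servers save at most $\varepsilon$ in total, and empty them. Each remaining server has a unique $z=z(j)$ with

$$\sigma_z\le d_j<\sigma_{z+1}/G .$$

In particular, $\sum_j\sigma_{z(j)}W_j\le1$. Delete the pairs with $p_{ij}<\varepsilon\sigma_{z(j)}F_i$, which costs at most $\varepsilon$.

Let $(i,j)$ be a surviving pair, and put $w=w_i$, $z=z(j)$ and $t=(j,z)$. By (4),

$$\varepsilon w/C\le p_{ij}\le d_jW_j<\sigma_{z+1}W_j/G ,$$

so $\sigma_{z+1}W_j\ge w/\varepsilon\ge1/n$. Also $\sigma_zW_j\le1$, so $t$ is a copy. For every task $i'$ of band $w$ with $F_{i'}\le\rho(t,w)$, inequalities (3) and (4) give

$$p_{i'j}\le w+\frac{\sigma_{z+1}}{\varepsilon}\cdot\frac{w}{\varepsilon\sigma_z}+\frac w\varepsilon\le C_1w .$$

Thus $t$ serves band $w$. Finally, $F_i\le W_j$ and $\varepsilon\sigma_zF_i\le p_{ij}\le w$, so $i<t$ by (5).

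*Choosing requests.* Attach each surviving pair to a pool supplied by property 2 of Lemma 2. Fix a pool $I$ in band $w$ and put $\ell=\lceil|I|/q\rceil$. Let $i_1<\dots<i_h$ be the tasks of the attached pairs.

For each $s\ge\ell$, let $g$ be the group of this pool containing $i_{s-\ell+1}$. Let that task join $g$. Let the chosen copy of the server $j$ holding $i_s$ request one unit of $g$. Since $|g|\le\ell$, every member of $g$ lies at or before $i_s$. Lemma 2 and (4) give

$$F_g\le F_{i_s},\qquad |\hat p_{gj}-p_{i_sj}|\le\varepsilon w/C\le p_{i_sj}.\tag{9}$$

Fewer than $|I|/q$ attached pairs have $s<\ell$, and each saves at most $w$. By (6), dropping them from all pools costs at most $DC/q=\varepsilon$. The errors in (9) total at most $\varepsilon$. Also by (9), the request vector $x$ of server $j$ fits within $W_j$ and has credit at most $2d_jW_j\le2\sigma_{z+1}W_j/G$.

*Choosing actions.* Put $k_g=\lfloor x_g\hat p_{gj}/\beta\rfloor$, so that $\sum_gk_g\le\Lambda L/\varepsilon$. Drop requests of zero credit and replace each other $x_g$ by $\lceil k_g\beta/\hat p_{gj}\rceil\le x_g$. This loses credit at most $L\beta=\varepsilon\sigma_zW_j$. If the remaining credit is below $\varepsilon\sigma_zW_j$, take the empty action. Otherwise (7) holds. These changes cost at most $2\varepsilon$ over all servers. All other copies take the empty action.

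No group has more requests than tasks that joined it, so there is no penalty. The cost is at most $(m/\varepsilon)(1-\varepsilon)+m=b$. The value is at least $(1-\varepsilon)(p(S^1)-O(\varepsilon))\ge p(S^0)-O(\varepsilon)$. ∎

## Appendix E: Proof of Theorem 2

**Part 1.** Scale the $\alpha_j$ to integers, and put the empty assignment on the list. Take thresholds $\lambda$ growing by factors $1+\varepsilon/2$, from the least positive saving up to $n\max p_{ij}$. Say that an integer $B$ *succeeds* for $\lambda$ if Theorem 1, run with error $\varepsilon/2$, returns saving at least $(1-\varepsilon/2)\lambda$. Failure certifies $\mathrm{OPT}(B)<\lambda$.

If $n\max_j\alpha_j$ fails, skip $\lambda$. Otherwise, bisection finds a successful $B$ such that $B=0$ or $B-1$ fails; this does not require success to be monotone in $B$. List its assignment. Every $S$ with $p(S)\ge\lambda$ has $a(S)\ge B$. Taking the largest threshold $\lambda\le p(S)$ proves part 1.

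**Part 2.** Minimize (1) over listed assignments. For fixed $y$, the slots separate. For free $y$, piecewise linearity gives an optimum in which $y$ is zero or the emission of a listed assignment, and we try all these values. Replacing each $S_*^\tau$ by its listed counterpart does not increase its loss and raises its emission by at most $\varepsilon p(S_*^\tau)$. This proves part 2.

**Part 3.** Here $p(S)\le\sum_ie_{i0}\le\gamma e(S)$, so the replacement multiplies each emission by at most $1+\varepsilon\gamma$. Multiplying the optimal $y$ by the same factor proves part 3. ∎

## Appendix F: Proof of Theorem 3

Maximum independent set in cubic graphs has no PTAS unless P = NP [21]. Take a cubic graph with vertices $1,\dots,N$ and edges $1,\dots,N'$, where $N'=3N/2$. Its independence number $\iota$ is at least $N/4$.

**Cases 1 and 3.** Put $\delta=1/(10N')$ and create the following weighted tasks:

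- three tasks for each vertex $v$, of workload $2+v\delta$ and weight $2$;
- one task for each edge $e$, of workload $3+e\delta$ and weight $3$;
- $4N$ fillers, of workload $5$ and weight $4$.

For each incidence of a vertex $v$ and an edge $e$, create a server with label $(v,e)$ and capacity $5+(v+e)\delta$. For each vertex $v$, create a server with label $(v,N'+1)$ and capacity $6+3v\delta$. A server with label $(v,e)$ *allows* fillers, tasks of vertices $v'\ge v$, and tasks of edges $e'\ge e$.

Using allowed tasks only, an incidence server exceeds weight $4$ only by holding one task of its own vertex and the task of its own edge, for weight $5$. A vertex server exceeds weight $4$ only by holding all three tasks of its own vertex, for weight $6$.

The four servers of a vertex therefore hold weight at most $18$, unless they hold all three of its edge tasks and reach $19$. The vertices reaching $19$ form an independent set. Conversely, given an independent set, fillers let its vertices reach $19$ and all others reach $18$. The optimum weight is thus $18N+\iota$, and a PTAS for this weight would give one for independent set.

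Let $n$ be the number of tasks. For a server $j$ with label $(v,e)$, define

$$\xi_{ij}=\begin{cases}n^{2(v-v')-1}&\text{if }i\text{ is a task of vertex }v',\\ n^{2(e-e')-1}&\text{if }i\text{ is the task of edge }e',\\ 0&\text{if }i\text{ is a filler.}\end{cases}$$

This matrix is nonnegative and has rank two. Its entries are at most $1/n$ on allowed pairs and at least $n$ elsewhere.

For case 3, use the weights as savings, with $\alpha_{ij}=\xi_{ij}$ and $B=1$. The feasible assignments are exactly those that use only allowed pairs.

For case 1, let $p_{ij}$ be $1-\xi_{ij}$ times the weight of $i$. This matrix has rank at most three. Pairs that are not allowed have negative saving and can be deleted from any solution. On allowed pairs, saving and weight agree up to a factor $1-1/n$.

**Case 2.** Create one server of capacity $3$ per vertex and one task of workload $1$ per edge. Add $N$ fillers of workload $3$ that save $2$ on every server. If an edge saves $1$ at its endpoints and $0$ elsewhere, the optimum is $2N+\iota$, and the servers saving $3$ form an independent set.

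Fix a small constant $\zeta>0$. Choose unit vectors $z_v\in\{\pm d^{-1/2}\}^d$, with $d=O(\zeta^{-2}\log N)$, whose pairwise inner products are at most $\zeta$ in absolute value. By Hoeffding's inequality, a greedy search through the $2^d$ candidates finds them in polynomial time.

Let edge $\{u,u'\}$ instead save $2\zeta+\langle z_u+z_{u'},z_v\rangle$ on server $v$. This exceeds the original entry by an amount in $[0,4\zeta]$. The new matrix is nonnegative, has rank at most $d+1$, and changes the saving of any assignment by at most $6\zeta N$. For sufficiently small fixed $\zeta$, a PTAS would contradict the APX-hardness of independent set in cubic graphs. ∎
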